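\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\dz}{\operatorname{dz}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}

\begin{document}
\begin{frontmatter}

\title{A Converse for Ellipsoidal Secondary Safety Control:
How Many Secured Channels Is a Nonlinear Controller Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A secondary safety controller protects an attacked control loop through a few
secured sensors and actuators. The matrix inequalities used to design it are
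only sufficient, because they impose a linear controller and rely on the
$\mathcal S$-procedure. We prove a converse. Suppose that some controller,
possibly nonlinear and of any finite order, makes a safe ellipsoid centred at
the origin strictly invariant for all admissible attacks and all nonlinearities
in a given sector. Then the inequalities hold, with the same ellipsoid, attack
bound and sector, once at most three secured scalar channels are added. An added
channel is a sensor or an actuator along a freely chosen direction of the state
space. A linear plant needs one channel, of either type, and a plant with $\ell$
sector constraints needs at most $2\ell+1$. The numbers one and three cannot be
lowered, even if the ellipsoid is redesigned. The converse is proved by a
topological argument on the chords of the ellipsoid, and the extremal controllers
are dead zones.
\end{abstract}
\end{frontmatter}

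\section{Introduction}
When a networked controller is exposed to false data, replacing it is not always
an option. Lin, Chong and Murguia \cite{lin23,lin25} propose to leave this
\emph{primary} controller in place and to add a \emph{secondary} controller that
is wired to secured sensors and actuators only. Safety is certified by an
invariant ellipsoid, as in peak-to-peak control \cite{abedor} and in earlier work
on stealthy attacks \cite{murguia}. For plants with a sector bounded nonlinearity
and a state-dependent attack bound, \cite[Theorem 1]{lin25} reduces the design to
conditions that are linear matrix inequalities (LMIs) for fixed multipliers.

These conditions can fail although a safe invariant ellipsoid exists. One reason
is that the secondary controller is required to be linear, a choice made in
\cite{lin25} for tractability. Another is that the $\mathcal S$-procedure uses the
same multipliers on the whole boundary of the ellipsoid. Infeasibility is
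therefore inconclusive, as noted in \cite{lin25} and in the recent application
\cite{pantazis}.

Conservatism is usually measured by how much the uncertainty must be shrunk. The
secondary architecture suggests another measure, since its scarce resource is
secured hardware. We ask how many more sensors and actuators must be secured
before the LMI design achieves everything that an arbitrary controller with an
invariant ellipsoid achieves. The answer does not depend on the dimension of the
state, the controller, the attack or the nonlinearity.

We make two contributions.
\begin{enumerate}
\item If any controller makes a safe centred ellipsoid strictly invariant,
robustly over $\ell$ sector constraints, then the LMIs hold for that ellipsoid
after at most $2\ell+1$ freely placed scalar channels are added
(Theorem~\ref{thm:main}). This is three channels in the setting of \cite{lin25}
and one for linear plants.
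\item Both numbers are optimal (Theorem~\ref{thm:sharp}). Moreover, for a linear
plant with a state-dependent attack bound, doing without the one channel can cost
a factor arbitrarily close to two in the certified attack amplitude
(Proposition~\ref{prop:case}).
\end{enumerate}
These results relate to earlier work as follows.
\begin{enumerate}
\item In quadratic stabilization by state feedback, nonlinear control brings no
advantage for one norm-bounded block \cite{rotea}, but it can for structured
uncertainty \cite{petersen}. It brings none when the uncertainty is enlarged to
integral quadratic constraints \cite{savkin}. Other separations between linear and
nonlinear control are given in \cite{stoorvogel,shakouri}. We keep the constraints
pointwise in time, allow dynamic output feedback, and bound the advantage. We know
of no earlier bound in terms of added channels.
\item The $\mathcal S$-procedure is lossy with two real blocks \cite{packard}.
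Matrix cube theorems \cite{bental} bound losses of this kind by shrinking the
uncertainty in a given linear loop. Theorem~\ref{thm:main} shrinks nothing and
does not require a linear loop.
\item Agrachev \cite{agrachev} and Agrachev and Lerario \cite{al} relate the
topology of a system of quadratic inequalities to the inertia of its linear
combinations. Lemma~\ref{lem:leray} adapts their spectral sequence to two families
of forms, and Lemma~\ref{lem:chord}(a) is essentially theirs. The characteristic
class that we use goes back to Hopf's work on bilinear maps \cite{hopf}. The new
step is Lemma~\ref{lem:chord}(b), which takes the place of the projection lemma
when the controller is nonlinear.
\end{enumerate}

Section~\ref{sec:pf} states the problem. Section~\ref{sec:main} proves the
converse and its optimality. Section~\ref{sec:case} works through a sensor attack
on a second-order plant, and Section~\ref{sec:end} lists open questions.

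\textit{Notation}: We write $|\cdot|$ for the Euclidean norm, $\He(A)=A+A^\top$,
and $\mathcal E(P)=\{\zeta\mid\zeta^\top P\zeta\le1\}$. The value of a quadratic
form $M$ at $\zeta$ is $M[\zeta]$, and $\ind M$ is its number of negative
eigenvalues. The projective space of a real vector space $\mathcal V$ is
$\mathbb P(\mathcal V)$. Cohomology is \v Cech cohomology with coefficients in
$\mathbb Z_2$. The dead zone is $\dz(y)=0$ for $|y|\le1$ and $\dz(y)=y-y/|y|$
otherwise.

\section{Problem formulation}\label{sec:pf}
\subsection{System description}
Let $x\in\R^n$ collect the states of the plant and the primary controller. We
study
\begin{equation}\label{sys}
\dot x=Ax+\sum_{i=1}^{\ell}G_i\phi_i+Da+Bu,\qquad y=Cx,
\end{equation}
where $a$ is the attack, $u$ drives the secured actuators and $y$ is read from the
secured sensors. All signals are vectors of arbitrary dimension.

\begin{assumption}\label{as:sector}
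The nonlinear terms satisfy $|\phi_i|\le|H_ix|$ for $i=1,\dots,\ell$.
\end{assumption}

The sector condition of \cite{lin25} takes this form with $\ell=1$, after
completing the square and moving the centre of the sector into $A$. Linear plants
have $\ell=0$. A secondary controller has a state $x_c\in\R^{n_c}$, $n_c\ge0$, and
is given by an arbitrary function $\chi$:
\begin{equation}\label{ctrl}
(u,\dot x_c)=\chi(y,x_c).
\end{equation}
It is called linear if $\chi$ is linear.

\begin{definition}
Adding $d_a$ actuators and $d_s$ sensors means appending $d_a$ columns to $B$ and
$d_s$ rows to $C$. This counts as $d_a+d_s$ channels.
\end{definition}

\begin{remark}
The new rows and columns are unrestricted. We do not claim that they can be
picked from a prescribed list of devices.
\end{remark}

\subsection{Safe sets and attack signals}
The safe set is $\mathcal E(\Xi)\subseteq\R^n$, where $\Xi\succeq0$. Completing
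the square in the attack model of \cite{lin25} gives the following bound, in which
$F=0$ describes state-independent attacks.

\begin{assumption}\label{as:attack}
The attack satisfies $|a|^2\le1+|Fx|^2$.
\end{assumption}

Put $\zeta=(x,x_c)$ and $V(\zeta)=\zeta^\top P\zeta$ with $P\succ0$. Let $X$ and
$Y$ be the leading $n\times n$ blocks of $P^{-1}$ and $P$, respectively. The
projection of $\mathcal E(P)$ onto $\R^n$ is $\mathcal E(X^{-1})$, and
$Y\succeq X^{-1}$.

\begin{definition}\label{def:cert}
The ellipsoid $\mathcal E(P)$ \emph{certifies} the controller \eqref{ctrl} if it
is safe, meaning $X^{-1}\succeq\Xi$, and strictly invariant, meaning that
$\dot V<0$ at every point with $V=1$, for all values of $\phi_i$ and $a$ allowed by
Assumptions~\ref{as:sector} and~\ref{as:attack}.
\end{definition}

Here $\dot V$ is evaluated on the right-hand sides of \eqref{sys} and
\eqref{ctrl}, so no regularity of $\chi$ is needed. As in \cite{lin25}, one
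controller must serve the whole sector.

For multipliers $\alpha,\tau_1,\dots,\tau_\ell>0$, define
\begin{align*}
\mathcal H&=\alpha F^\top F+\sum_i\tau_iH_i^\top H_i,&
\Gamma&=\He(AX)+\alpha X+X\mathcal HX+\mathcal G,\\
\mathcal G&=\alpha^{-1}DD^\top+\sum_i\tau_i^{-1}G_iG_i^\top,&
\Phi&=\He(YA)+\alpha Y+\mathcal H+Y\mathcal GY.
\end{align*}
In this notation, and up to Schur complements, the synthesis conditions of
\cite{lin25} are
\begin{equation}\label{lmi}
\Gamma\prec0\ \text{on}\ \Ker B^\top,\qquad
\Phi\prec0\ \text{on}\ \Ker C,\qquad X\succ0,\quad Y\succeq X^{-1}\succeq\Xi.
\end{equation}
That paper uses multipliers $\alpha_1>\alpha_2$ for the boundary and the attack.
Since the inequalities are strict, merging them into $\alpha=\alpha_2$ does not
affect feasibility.

Suppose that some controller is certified by some ellipsoid. We consider two
problems.
\begin{enumerate}[(I)]
\item Bound the number of channels that must be added to make \eqref{lmi}
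feasible.
\item Decide whether this bound is attained for $\ell=0$ and $\ell=1$.
\end{enumerate}

\section{Main results on the necessity of the synthesis conditions}\label{sec:main}
The passage from \eqref{lmi} to a linear controller rests on the projection lemma.

\begin{lemma}[Lemma 3.1 in \cite{gahinet}]\label{lem:proj}
Let $\Psi$ be symmetric. There is a matrix $K$ with
$\Psi+\He(U_1^\top KU_2)\prec0$ if and only if $\Psi$ is negative definite on
$\Ker U_1$ and on $\Ker U_2$.
\end{lemma}

\subsection{Families of quadratic forms}
For nonzero Euclidean spaces $\mathcal V,\mathcal W$ of dimensions $m_1,m_2$, put
$T=\mathbb P(\mathcal V)\times\mathbb P(\mathcal W)$. Recall that
$H^*(T)=\mathbb Z_2[\sx,\sy]/(\sx^{m_1},\sy^{m_2})$, where $\sx$ and $\sy$ are the
Stiefel--Whitney classes of the two tautological line bundles.

\begin{lemma}\label{lem:leray}
Let $\Delta\subset\R^k$, $k\ge1$, be a compact box and let $\varepsilon>0$. Let
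$M'_\mu$ and $M''_\mu$ be quadratic forms on $\mathcal V$ and $\mathcal W$ that
depend continuously on $\mu\in\Delta$. Suppose that $\sx^i\sy^j$ pulls back to a
nonzero class on
\[
\mathcal N=\{(\mu,[v],[w])\in\Delta\times T\mid
M'_\mu[v]\le-\varepsilon|v|^2,\ M''_\mu[w]\le-\varepsilon|w|^2\}.
\]
Then $\ind M'_\mu+\ind M''_\mu\ge i+j+3-k$ for some $\mu$. If $k=1$, then
$\ind M'_\mu>i$ and $\ind M''_\mu>j$ for some $\mu$.
\end{lemma}
\begin{pf}
Let $n'(\mu)$ and $n''(\mu)$ count the eigenvalues of the two forms that are at
most $-\varepsilon$. Shrinking the components of $v$ and $w$ along the remaining
eigenvectors deforms the fibre of $\pi:\mathcal N\to\Delta$ over $\mu$ onto
$\mathbb P(\R^{n'(\mu)})\times\mathbb P(\R^{n''(\mu)})$. The cohomology of this
fibre therefore has as a basis the monomials $\sx^b\sy^c$ for which $\mu$ lies in
the compact set
\[
\Delta_{bc}=\{\mu\in\Delta\mid n'(\mu)>b,\ n''(\mu)>c\},
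\]
and all other monomials vanish on the fibre.

Since $\pi$ is proper, the stalks of $R^q\pi_*\mathbb Z_2$ are the cohomology
groups of the fibres. The monomials are global sections, so this sheaf is the
direct sum of the constant sheaves on the sets $\Delta_{bc}$ with $b+c=q$. The
Leray spectral sequence \cite[Chapter IV]{bredon} thus reads
\[
E_2^{p,q}=\bigoplus_{b+c=q}H^p(\Delta_{bc})\ \Longrightarrow\ H^{p+q}(\mathcal N).
\]
By Alexander duality, a compact subset of $\R^k$ has no cohomology in degrees
$p\ge k$. As $H^{i+j}(\mathcal N)\ne0$, some $\Delta_{bc}$ with
$b+c\ge i+j-(k-1)$ is nonempty. At any of its points, $n'+n''\ge b+c+2$, which
gives the first claim. If $k=1$, only the column $p=0$ is present. A nonzero class
then restricts to a nonzero class on some fibre, which gives the second claim.
\hfill$\qed$
\end{pf}

Now let $M_\mu$, $\mu\in\R^k$, be quadratic forms on a Euclidean space with unit
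sphere $\mathbb S$. For a subspace $\mathcal V$, let
\[
d_\mu(\mathcal V)=\dim\mathcal V-\ind(M_\mu|_{\mathcal V}).
\]
This is the least codimension in $\mathcal V$ of a subspace on which $M_\mu$ is
negative definite.

\begin{lemma}\label{lem:chord}
Suppose that $M_\mu[\zeta]$ is convex in $\mu$ for every $\zeta$, and that
$f(\zeta)=\inf_\mu M_\mu[\zeta]$ is finite and continuous. Let $\mathcal V$ and
$\mathcal W$ be subspaces.
\begin{enumerate}[(a)]
\item If $f<0$ on $\mathbb S\cap\mathcal V$, then $d_\mu(\mathcal V)\le k-1$ for
some $\mu$.
\item Suppose that
\begin{equation}\label{chord}
\theta f(\zeta^+)+(1-\theta)f(\zeta^-)<0
\end{equation}
for all $\zeta^\pm\in\mathbb S$ and $\theta\in[0,1]$ such that
$\zeta^+-\zeta^-\in\mathcal W$ and $\theta\zeta^++(1-\theta)\zeta^-\in\mathcal V$.
Then $d_\mu(\mathcal V)+d_\mu(\mathcal W)\le2k-1$ for some $\mu$. If $k=1$, we may
in addition prescribe which of the two terms is zero.
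\end{enumerate}
\end{lemma}
\begin{pf}
For each $\varepsilon>0$ there is a continuous even map
$\hat\mu:\mathbb S\to\R^k$ with
\begin{equation}\label{select}
M_{\hat\mu(\zeta)}[\zeta]\le f(\zeta)+\varepsilon .
\end{equation}
Indeed, a constant works near each pair $\pm\zeta$, and convexity allows these
constants to be joined by an even partition of unity. Below, $\Delta$ is a box
containing the range of $\hat\mu$, and $m_1,m_2$ are the dimensions of
$\mathcal V,\mathcal W$.

(a) We may assume that $m_1\ge1$. Choose $\varepsilon$ with $f\le-2\varepsilon$ on
$\mathbb S\cap\mathcal V$. Apply Lemma~\ref{lem:leray} with
$M'_\mu=M_\mu|_{\mathcal V}$ and with the form $M''_\mu[w]=-\varepsilon w^2$ on
$\R$. The map $\hat\mu$ gives a section of $\mathcal N\to\mathbb P(\mathcal V)$,
so $\sx^{m_1-1}$ is nonzero on $\mathcal N$. Hence
$\ind M'_\mu+1\ge m_1+2-k$ for some $\mu$, as required.

(b) The proof has three steps. We first look at chords whose endpoints share a
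multiplier, then show that such chords carry a cohomology class of high degree,
and finally apply Lemma~\ref{lem:leray}.

Taking $\zeta^+=\zeta^-$ in \eqref{chord} shows that $f<0$ on
$\mathbb S\cap\mathcal V$. Taking $\zeta^+=-\zeta^-$ and $\theta=1/2$ shows that
$f<0$ on $\mathbb S\cap\mathcal W$. If $m_1=0$ or $m_2=0$, the claim follows from
(a), so assume that $m_1,m_2\ge1$. The triples $(\zeta^+,\zeta^-,\theta)$ in the
hypothesis form a compact set. Choose $\varepsilon>0$ such that the left side of
\eqref{chord} is at most $-3\varepsilon$ on this set.

\emph{Step 1.} For unit vectors $v\in\mathcal V$, $w\in\mathcal W$ and for
$r\in[0,1]$, the line $rv+\R w$ meets $\mathbb S$ at
\[
\zeta^\pm=rv+t_\pm w,\qquad
t_\pm=-r\langle v,w\rangle\pm\sqrt{r^2\langle v,w\rangle^2+1-r^2}.
\]
As $t_-\le0\le t_+$, there is $\theta\in[0,1]$ with $\theta t_++(1-\theta)t_-=0$.
Then $\theta t_+^2+(1-\theta)t_-^2=-t_+t_-=1-r^2$, so every quadratic form $M$
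satisfies
\begin{equation}\label{ident}
\theta M[\zeta^+]+(1-\theta)M[\zeta^-]=r^2M[v]+(1-r^2)M[w].
\end{equation}
Define
\[
\sigma=\hat\mu(\zeta^+)-\hat\mu(\zeta^-),\qquad
\bar\mu=\tfrac12\big(\hat\mu(\zeta^+)+\hat\mu(\zeta^-)\big).
\]
Changing the sign of $w$ sends $\zeta^\pm$ to $\zeta^\mp$, and changing the sign of
$v$ sends $\zeta^\pm$ to $-\zeta^\mp$. Thus $\bar\mu$ is a continuous function on
$\hat T=T\times[0,1]$, while $\sigma$ is odd in each of $v$ and $w$. In other
words, $\sigma$ is a section over $\hat T$ of the sum of $k$ copies of the line
bundle with Stiefel--Whitney class $\sx+\sy$. By \eqref{select} and \eqref{ident},
\begin{equation}\label{mix}
\sigma=0\quad\Longrightarrow\quad
r^2M_{\bar\mu}[v]+(1-r^2)M_{\bar\mu}[w]\le-2\varepsilon .
\end{equation}

\emph{Step 2.} By \eqref{mix}, the closed sets
\[
\{r=0\}\cup\{\sigma=0,\ M_{\bar\mu}[v]\ge-\varepsilon\},\qquad
\{r=1\}\cup\{\sigma=0,\ M_{\bar\mu}[w]\ge-\varepsilon\}
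\]
are disjoint. Take a continuous $\psi:\hat T\to\R$ that equals $-1$ on the first
and $1$ on the second, and put $Z=\{\sigma=0,\ \psi=0\}$. On $Z$, both
$M_{\bar\mu}[v]$ and $M_{\bar\mu}[w]$ are below $-\varepsilon$. Hence
$([v],[w],r)\mapsto(\bar\mu,[v],[w])$ maps $Z$ into the set $\mathcal N$ of
Lemma~\ref{lem:leray}, formed with the restrictions of $M_\mu$ to $\mathcal V$ and
$\mathcal W$. This map commutes with the projections to $T$.

We claim that, for $\omega\in H^*(T)$,
\begin{equation}\label{euler}
\omega\,(\sx+\sy)^k\ne0\quad\Longrightarrow\quad
\omega\ \text{is nonzero on}\ \mathcal N .
\end{equation}
The section $(\sigma,\psi)$ pulls the Thom class back to a class
$e\in H^{k+1}(\hat T,\hat T\setminus Z)$. Since $\psi$ has opposite signs at the
two ends of $\hat T$, the image of $e$ in
$H^{k+1}(\hat T,T\times\{0,1\})\cong H^k(T)$ is $(\sx+\sy)^k$. If $\omega$ vanishes
on $\mathcal N$, then it vanishes on $Z$, and hence on an open neighbourhood $O$ of
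$Z$. It then lifts to $H^*(\hat T,O)$. The product of this lift with $e$ lies in
$H^*(\hat T,O\cup(\hat T\setminus Z))=0$, so $\omega(\sx+\sy)^k=0$. This proves
\eqref{euler}.

\emph{Step 3.} If $m_2\le k$, part (a) gives $\mu$ with
$d_\mu(\mathcal V)\le k-1$, and $d_\mu(\mathcal W)\le k$ holds trivially. If
$m_2>k$, take $\omega=\sx^{m_1-1}\sy^{m_2-1-k}$. Then $\omega(\sx+\sy)^k$ is the top
class of $T$. By \eqref{euler} and Lemma~\ref{lem:leray}, the two indices sum to at
least $m_1+m_2+1-2k$ for some $\mu$, which is the desired bound.

For $k=1$, both cases give $d_\mu(\mathcal V)=0$ and $d_\mu(\mathcal W)\le1$, the
second by the last claim of Lemma~\ref{lem:leray}. Since \eqref{euler} is
symmetric in $\sx$ and $\sy$, Step 3 also applies with the two subspaces
exchanged. \hfill$\qed$
\end{pf}

\subsection{The converse theorem}
We can now solve Problem (I).

\begin{thm}\label{thm:main}
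Consider \eqref{sys} under Assumptions~\ref{as:sector} and~\ref{as:attack}.
Suppose that $\mathcal E(P)$ certifies a controller \eqref{ctrl}. Then one can add
$d_a$ actuators and $d_s$ sensors, with
\[
d_a+d_s\le2\ell+1,
\]
so that \eqref{lmi} holds for the blocks $X,Y$ given by $P$ and for some
multipliers. With these channels, the same ellipsoid certifies a linear controller
of the same order. Moreover:
\begin{enumerate}[(i)]
\item if $\ell=0$, one sensor alone suffices, and so does one actuator alone;
\item if the given controller is linear, one can take $d_a\le\ell$ and
$d_s\le\ell$.
\end{enumerate}
\end{thm}
\begin{pf}
Give $\R^{n+n_c}$ the inner product defined by $P$, so that $\mathbb S=\{V=1\}$.
Let $p$ denote the first $n$ entries of $P\zeta$. With $k=\ell+1$ and
$\mu=(\log\alpha,\log\tau_1,\dots,\log\tau_\ell)$, define
\begin{equation}\label{form}
M_\mu[\zeta]=2p^\top Ax+\alpha V(\zeta)+x^\top\mathcal Hx+p^\top\mathcal Gp .
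\end{equation}
This is convex in $\mu$, and its infimum is the continuous function
\[
f(\zeta)=2p^\top Ax+2|D^\top p|\sqrt{V(\zeta)+|Fx|^2}
+2\sum_i|G_i^\top p|\,|H_ix| .
\]
Put $\tilde B=\mathrm{diag}(B,I_{n_c})$ and $\tilde C=\mathrm{diag}(C,I_{n_c})$.
Maximizing $\dot V$ over $\phi_i$ and $a$ shows that strict invariance is
equivalent to
\begin{equation}\label{inv}
f(\zeta)+2\zeta^\top P\tilde B\,\chi(\tilde C\zeta)<0
\qquad\text{for all }\zeta\in\mathbb S .
\end{equation}
Let $\mathcal V=\Ker\tilde B^\top P$ and $\mathcal W=\Ker\tilde C$, and take
$\zeta^\pm,\theta$ as in Lemma~\ref{lem:chord}(b). The controller has the same
value at $\zeta^+$ and $\zeta^-$, because their difference lies in $\mathcal W$.
When \eqref{inv} is averaged with weights $\theta$ and $1-\theta$, the control term
cancels, because the averaged point lies in $\mathcal V$. Thus \eqref{chord}
holds, and some $\mu$ satisfies
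$d_\mu(\mathcal V)+d_\mu(\mathcal W)\le2\ell+1$.

The points of $\mathcal V$ are $\zeta=P^{-1}(p,0)$ with $B^\top p=0$. They have
$x=Xp$ and $M_\mu[\zeta]=p^\top\Gamma p$. The points of $\mathcal W$ are
$\zeta=(x,0)$ with $Cx=0$. They have $p=Yx$ and $M_\mu[\zeta]=x^\top\Phi x$. So
$\Gamma$ is negative definite on a subspace of $\Ker B^\top$ of codimension
$d_a=d_\mu(\mathcal V)$. Append to $B$ a basis of the orthogonal complement of this
subspace in $\Ker B^\top$. In the same way, append $d_s=d_\mu(\mathcal W)$ rows to
$C$. Then \eqref{lmi} holds.

For the enlarged $\tilde B$ and $\tilde C$, Lemma~\ref{lem:proj} gives $K$ such that
\begin{equation}\label{clform}
M_\mu[\zeta]+2\zeta^\top P\tilde BK\tilde C\zeta
\end{equation}
is negative definite. Since $f\le M_\mu$, the linear controller $K$ satisfies
\eqref{inv}.

Claim (i) is the case $k=1$ of Lemma~\ref{lem:chord}(b). For (ii), let $K$ be the
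given controller, and apply Lemma~\ref{lem:chord}(a) to the forms \eqref{clform}
on the whole space, with the original $\tilde B$ and $\tilde C$. One of these
forms is negative definite on a subspace of codimension at most $\ell$, and it
agrees with $M_\mu$ on $\mathcal V$ and on $\mathcal W$. \hfill$\qed$
\end{pf}

\begin{remark}
The given controller is only assumed to work on the boundary of $\mathcal E(P)$.
Its linear replacement satisfies $\dot V\le-\alpha(V-1)$ everywhere, by
\eqref{clform}, so it also makes the ellipsoid globally attractive. For $\ell=0$,
claim (ii) is the classical exactness of the $\mathcal S$-procedure with one
constraint.
\end{remark}

For $\ell=1$, Theorem~\ref{thm:main} does not let the designer choose the types of
the channels. This choice can be bought by shrinking the uncertainty.

\begin{corollary}
Let $\ell=1$ and suppose that $\mathcal E(P)$ certifies a controller. If $D$ and
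$G_1$ are halved, then \eqref{lmi} can be made feasible by adding two channels of
any prescribed types.
\end{corollary}
\begin{pf}
Delete from \eqref{form} either the terms containing $\tau_1$ or those containing
$\alpha$. The deleted terms are nonnegative, so both resulting one-parameter
families satisfy \eqref{chord}. By Lemma~\ref{lem:chord}(b), one channel of a
prescribed type makes some member of a family negative definite on both kernels.
Add one such channel for each family. The average of the two members is
\eqref{form} for the halved matrices, with multipliers $\alpha/2$ and $\tau_1/2$.
\hfill$\qed$
\end{pf}

\subsection{Optimality of the number of channels}
We turn to Problem (II). The ellipsoid may now be redesigned: infeasibility of
\eqref{lmi} refers to all $X$, $Y$ and all multipliers.

\begin{thm}\label{thm:sharp}
In each of the following cases there is a system \eqref{sys}, with $A$ Hurwitz and
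$\Xi=I$, for which $\mathcal E(I)$ certifies a static controller $u=K\dz(y)$.
\begin{enumerate}[(i)]
\item $\ell=0$, $n=2$, $F=0$, and \eqref{lmi} is infeasible.
\item $\ell=1$, $n=4$, and \eqref{lmi} remains infeasible after adding any two
channels.
\end{enumerate}
In both cases, no ellipsoid certifies a linear controller that uses only the
original channels.
\end{thm}

We use the following consequence of compactness. If $f$ and $g\le0$ are continuous
on a compact set, and $f<0$ wherever $g=0$, then $f+Kg<0$ for all large $K$. It
therefore suffices to check that the dead zone pushes strictly inward where it is
active, and that $f<0$ where it is not.

\begin{pf}
The last statement follows from the others and Theorem~\ref{thm:main}(ii).

(i) Let $\kappa=0.96$, $|a|\le1$, and
\[
\dot x_1=-x_1+\kappa a,\qquad \dot x_2=-6(x_1+x_2)+6\kappa a+u,\qquad y=x_1-x_2 .
\]
On the unit circle, $y^2=1-2x_1x_2$. If $|y|>1$, then $x_1x_2<0$ and so
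$x_2\dz(y)<0$. If $|y|\le1$, we may assume by symmetry that $x_1,x_2\ge0$. Then
$x_1+x_2\ge1$, and $\kappa<1$ gives
\[
\tfrac12f<x_1(1-x_1)-6x_2(x_1+x_2-1)
\le x_1(1-x_1)-x_2(x_1+x_2-1)=-(1-x_1)(1-x_2)\le0 .
\]
Thus the dead zone is certified for large $K$.

Suppose that \eqref{lmi} holds. Testing $\Gamma$ on $(1,0)$ and using
$X_{11}\le1$ gives $\alpha(2-\alpha)>\kappa^2$, so $\alpha<1.28$. The vector
$w=(1,1)\in\Ker C$ satisfies $Aw+Da_0=1.2w$ with $a_0=2.2/\kappa$. Hence
\[
0>w^\top\Phi w=(2.4+\alpha)w^\top Yw-2a_0D^\top Yw+\alpha^{-1}(D^\top Yw)^2
\ge2(2.4+\alpha)-\alpha a_0^2 .
\]
As $a_0^2<5.26$, this forces $\alpha>1.47$, a contradiction.

(ii) We construct a family of systems indexed by a small $\eta>0$. We then show
that a solution of \eqref{lmi} would have to be close to $X=Y=I$ in the relevant
directions, and exclude it by an expansion to second order in $\eta$.

\emph{Step 1: the system.} For $s\in(0,1)$, identify the Euclidean space $\R^4$
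with the pairs $x=(z_1,z_2)\in\mathbb C^2$, using oblique coordinates in which
\[
|x|^2=|z_1|^2+|z_2|^2+2s\re(\bar z_1z_2).
\]
Transposes refer to this inner product. The conjugation $Jx=(\bar z_1,\bar z_2)$ is
a symmetric isometry. Put
\[
\lambda(x)=3(\bar z_1-\bar z_2)+z_1+z_2,\qquad
\rho(x)=(z_1+z_2)\lambda(x)-2(1-s)z_1z_2 .
\]
Define symmetric matrices $R_1,R_2,N$ and a skew-symmetric matrix $S$ by
\begin{gather*}
x^\top R_1x=\frac{\re\rho+\operatorname{Im}\rho}{\sqrt2},\qquad
x^\top R_2x=\frac{\re\rho-\operatorname{Im}\rho}{\sqrt2},\qquad
x^\top Nx=|\lambda|^2-\tfrac12|x|^2,\\
x'^\top Sx=3\sqrt2\,s\re(\bar z_1'z_2-\bar z_2'z_1).
\end{gather*}
The matrix $R=R_1+R_2$ satisfies
$x^\top Rx=\sqrt2\,(3|z_1|^2-3|z_2|^2+x^\top Jx)$. Pairing with an arbitrary $x'$
shows that
\begin{equation}\label{RS}
(R-S)x=\sqrt2\,(J+3I)x\ \ \text{if }z_2=0,\qquad
(R-S)x=\sqrt2\,(J-3I)x\ \ \text{if }z_1=0 .
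\end{equation}
For small $\eta>0$, choose $A=-2I+\eta S+\tfrac12\eta^2N$ and
\[
F^\top F=I+2\eta R_1,\quad DD^\top=\tfrac12(I-\eta R_1),\quad
H_1^\top H_1=I+\eta R_2,\quad G_1G_1^\top=I-\eta R_2 .
\]
Let $y=z_1$ and $Bu=(-su,u)$, with $u\in\mathbb C\cong\R^2$. Then
$x^\top Bu=(1-s^2)\re(\bar z_2u)$. Hence $\Ker B^\top=\{z_2=0\}$ and
$\Ker C=\{z_1=0\}$.

\emph{Step 2: the dead zone is certified.} Let $P=I$ and $|x|=1$. If $|z_1|>1$,
then $\re(\bar z_1z_2)<0$, so $x^\top B\dz(y)<0$. If $|z_1|\le1$, then $|z_2|\le2$.
On this set, uniformly as $s\to1$, we have $|z_1+z_2|\to1$ and
$|\lambda|^2-|\rho|^2\to0$. Fix $s$ such that $x^\top Nx-|\rho|^2<0$ there. Since
$2\sqrt{1-t^2}\le2-t^2$,
\[
f(x)=-4+\eta^2x^\top Nx+2\sum_{i=1}^2\sqrt{1-\eta^2(x^\top R_ix)^2}
\le\eta^2\big(x^\top Nx-|\rho|^2\big)<0
\]
on this set. So for each small $\eta$ the dead zone is certified for large $K$.

\emph{Step 3: convergence of the multipliers.} Suppose that, along a sequence
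$\eta\to0$, two added channels make \eqref{lmi} feasible. Then
$0\prec X\preceq I\preceq Y$. Write $\tau=\tau_1$. Call a unit vector $v$
\emph{negative} if $v\in\Ker B^\top$ and $v^\top\Gamma v<0$, or if $v\in\Ker C$ and
$v^\top\Phi v<0$, where $B$ and $C$ are the original matrices. Let $v$ be any
negative vector, depending on $\eta$. Below, $c$ is a constant independent of
$\eta$.

In the first case put $x=Xv$ and $\theta=v^\top x\in(0,1]$, so that
$\theta\le|x|\le\sqrt\theta$. Then
\begin{equation}\label{coarse}
0>-4\theta-c\eta|x|+(1-c\eta)b,
\end{equation}
where
\[
b=\alpha(\theta+|x|^2)+\frac1{2\alpha}+\tau|x|^2+\frac1\tau
\ge\sqrt{2\theta+2\theta^2}+2\theta .
\]
Dividing by $\sqrt\theta$ gives $\sqrt{2+2\theta}-2\sqrt\theta=O(\eta)$, so
$\theta\to1$ and $|x|\to1$. In the second case put $x=Yv$ and $\theta=v^\top x$, so
that $1\le\theta\le|x|$. Now \eqref{coarse} holds with
\[
b=\alpha(\theta+1)+\frac{|x|^2}{2\alpha}+\tau+\frac{|x|^2}\tau
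\ge|x|\big(\sqrt{2+2\theta}+2\big).
\]
Dividing by $|x|$ again gives $\theta\to1$ and $|x|\to1$. In both cases
\eqref{coarse} yields $\limsup b\le4$, which forces $\alpha\to1/2$ and $\tau\to1$.

\emph{Step 4: expansion.} Put $\xi=(I-X)v$ in the first case and $\xi=(Y-I)v$ in
the second, so that $v^\top\xi\ge0$. With
$M=\He(A)+\alpha I+\mathcal H+\mathcal G$, we have, respectively,
\begin{align*}
v^\top\Gamma v&=v^\top Mv-\xi^\top(2A^\top+\alpha I+2\mathcal H)v+\xi^\top\mathcal H\xi,\\
v^\top\Phi v&=v^\top Mv+\xi^\top(2A+\alpha I+2\mathcal G)v+\xi^\top\mathcal G\xi .
\end{align*}
By Step 3, $\mathcal H\to\frac32I$ and $\mathcal G\to2I$. Also, each of
$-(2A^\top+\alpha I+2\mathcal H)$ and $2A+\alpha I+2\mathcal G$ has the form
$\gamma I-2\eta(R-S)+o(\eta)$, with a scalar $\gamma\to1/2$. Using \eqref{RS} and
$o(\eta)|\xi|\le\frac14|\xi|^2+o(\eta^2)$, we obtain in both cases
\[
0>v^\top Mv+\tfrac14v^\top\xi-2\sqrt2\,\eta\,\xi^\top Jv+|\xi|^2-o(\eta^2).
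\]
Minimizing the third and fourth terms over $\xi$ gives
$v^\top Mv\le(2+o(1))\eta^2$. If $Jv=\pm v$, the second term dominates the third,
and $v^\top Mv\le o(\eta^2)$.

Write $2\alpha=e^{\eta\nu_1}$ and $\tau=e^{\eta\nu_2}$. Then
\[
v^\top Mv=\eta^2v^\top Nv+\sum_{i=1}^2
\big(2\cosh(\eta\nu_i)-2+2\eta\sinh(\eta\nu_i)\,v^\top R_iv\big).
\]
Since $\eta\nu_i\to0$ and $v^\top Mv\le3\eta^2$ for small $\eta$, the $\nu_i$ are
bounded. On both kernels, $v^\top Nv=|\rho(v)|^2-\frac12$. With the complex number
$\nu=\big((\nu_1+\nu_2)+\mathrm i(\nu_1-\nu_2)\big)/\sqrt2$, it follows that
$\eta^{-2}v^\top Mv=|\nu+\rho(v)|^2-\frac12+o(1)$. Every negative vector therefore
satisfies
\begin{equation}\label{discs}
|\nu+\rho(v)|^2\le\tfrac52+o(1),\qquad\text{and}\qquad
|\nu+\rho(v)|^2\le\tfrac12+o(1)\ \ \text{if }Jv=\pm v .
\end{equation}

\emph{Step 5: contradiction.} For $|z|=1$ we have $\rho(z,0)=3+z^2$ and
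$\rho(0,z)=-3+z^2$. Pass to a subsequence along which the types of the two added
channels are fixed.

If both are sensors, then $(1,0)$ and $(\mathrm i,0)$ are negative, and they are
eigenvectors of $J$. Their values of $\rho$ differ by $2$, whereas \eqref{discs}
allows at most $\sqrt2+o(1)$. If both are actuators, the same argument applies to
$(0,1)$ and $(0,\mathrm i)$. If there is one channel of each type, then each of the
two-dimensional kernels contains a negative vector. The values of $\rho$ at these
vectors differ by at least $4$, whereas \eqref{discs} allows at most
$\sqrt{10}+o(1)$. Hence two channels are insufficient for all small $\eta$.
\hfill$\qed$
\end{pf}

\section{Case Study}\label{sec:case}
Theorem~\ref{thm:sharp} does not say how much is lost without the added channel.
To see that the loss can be substantial, consider
\begin{equation}\label{case}
\dot x_1=x_1+x_2,\qquad \dot x_2=-2x_2-\beta(x_1+\kappa a)+u,\qquad y=x_2 .
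\end{equation}
The primary controller is a gain $\beta>2$, which stabilizes the plant and reads
$x_1$ through an attacked sensor. The attack satisfies $a^2\le1+x_2^2$, and $\kappa$
sets its amplitude. The safe set is $\{|x_1|\le L\}$.

\begin{proposition}\label{prop:case}
If $\kappa\ge1/2$, then for all $\beta$ and $L$ no ellipsoid certifies a linear
controller for \eqref{case}. For every $\kappa\in(0,1)$ there are $\beta$ and $L$
for which an ellipsoid certifies a controller $u=-K\dz(y/y_0)$.
\end{proposition}
\begin{pf}
By Theorem~\ref{thm:main}(ii), a certified linear controller makes \eqref{lmi}
feasible. Both kernels are spanned by $(1,0)$, so
\begin{align*}
0&>(2+\alpha)X_{11}+2X_{12}+\alpha X_{12}^2\ge2X_{11}-1/\alpha,\\
0&>(2+\alpha)Y_{11}-2\beta Y_{12}+\kappa^2\beta^2Y_{12}^2/\alpha
\ge2Y_{11}-\alpha/\kappa^2 .
\end{align*}
Since $Y\succeq X^{-1}$ implies $X_{11}Y_{11}\ge1$, we get $\kappa<1/2$.

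Now let $\kappa<1$ and choose $h>1$ with $\kappa h<1$. Divide $x$, $a$ and $u$ by
$L$, so that the safe set is $\{|x_1|\le1\}$ and $a^2\le L^{-2}+x_2^2$. Take
$\sigma=x_2+hx_1$, $V=x_1^2+\varepsilon\sigma^2$ and $u=-K\dz(x_2/h)$, where
$0<4h^2\varepsilon<1$. Consider a point with $V=1$.

If $|x_2|>h$, then $\sigma$ has the sign of $x_2$, so $\sigma u<0$. If $|x_2|\le h$,
then $|\sigma|\le2h$ and $x_1^2\ge1-4h^2\varepsilon$, and by symmetry we may assume
that $x_1>0$. Then $\sigma\ge-h(1-x_1)\ge-h\varepsilon\sigma^2$, which forces
$\sigma\ge0$. At such a point,
\[
\tfrac12\dot V=-(h-1)x_1^2+\sigma\big[x_1+\varepsilon\big(h(x_1+x_2)-2x_2\big)
-\varepsilon\beta(x_1+\kappa a)\big].
\]
For small $\varepsilon$ and large $L$, the quantity $x_1+\kappa a$ has a positive
lower bound. The bracket is then negative for large $\beta$, so $\dot V<0$. It
remains to take $K$ large. \hfill$\qed$
\end{pf}

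The dead zone limits $x_2$, and with it the attacker's budget, while it leaves the
primary loop alone near the origin. By Theorem~\ref{thm:main}(i), one more secured
sensor lets a linear controller certify the same ellipsoid against the same
attack.

\section{Conclusions}\label{sec:end}
Among designs certified by a strictly invariant centred ellipsoid, the synthesis
conditions of \cite{lin25} are necessary up to three freely placed secured
channels, and up to one for linear plants. Both numbers are exact. The result says
nothing about invariant sets of other shapes, or about controllers that exploit a
known nonlinearity. We have not determined whether $2\ell+1$ is optimal for
$\ell\ge2$. It is also open whether, with no added channel, it always suffices to
shrink the attack and the sector by a universal factor. By
Proposition~\ref{prop:case}, such a factor would be at least two.

\end{document}
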